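# A short proof of the large-margin bound for prototype-based classifiers with local relevance terms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the dimensionality-independent generalization bound of Hammer, Schleif, and Villmann for prototype-based classifiers with local relevance terms. The assumptions are theirs: i.i.d. bounded data, bounded prototypes, and normalized nonnegative relevance terms. A coin toss between two classifiers replaces both symmetrization and contraction, and the only quoted result is McDiarmid's inequality.

## 1 Introduction

Learning vector quantization (LVQ) stores a few labeled prototypes and gives each input the label of the nearest one [8]. Its generalization error can be bounded in terms of a margin, regardless of the input dimensionality. This was shown for the Euclidean metric in [4] and for one adaptive diagonal metric in [7]. Hammer, Schleif, and Villmann [6] treated the case where every prototype learns its own diagonal metric, and bounds for full relevance matrices followed in [15].

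The derivation in [6] combines five results on Rademacher and Gaussian complexities from [2]. Later tools, in particular Maurer's vector contraction inequality [11], allow a shorter one. It still has two stages: random signs are attached to the losses by symmetrization, and the losses are then removed by a contraction theorem.

We show that one elementary step does the work of both stages. Consider $m$ i.i.d. examples and $p$ prototypes with fixed labels, where data and prototypes have norm at most $B$ and each relevance vector is nonnegative with sum one. We prove that, with probability at least $1-\delta$, the true error of every such classifier exceeds its empirical margin loss at a fixed scale $\rho>0$ by at most

$$
\frac{16\,pB^2}{\rho\sqrt m}+\sqrt{\frac{\ln(1/\delta)}{2m}} .
$$

This implies the bound of [6] for all $m\ge2$. For $m=1$ the latter degenerates and can fail.

## 2 Prototype-based classification

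### 2.1 Local metrics and margins

Fix $B>0$, a number $C\ge2$ of classes, and prototype labels $c_1,\dots,c_p\in\{1,\dots,C\}$ among which every class occurs. A classifier $f$ consists of prototypes $w^r\in\mathbb R^n$ and relevance vectors $\lambda^r\in\mathbb R^n$, $r=1,\dots,p$, with

$$
\|w^r\|\le B,\qquad \lambda^r_j\ge0,\qquad \sum_j\lambda^r_j=1 .
$$

Here $\|\cdot\|$ is the Euclidean norm. We write $\mathcal F$ for this compact set of parameters. The output $f(x)$ is the label of a prototype which minimizes

$$
d^f_r(x)=\sum_{j=1}^n\lambda^r_j\,(x_j-w^r_j)^2 ,
$$

with any fixed rule for ties. The margin and the loss of $f$ at an example $z=(x,y)$ are

$$
M_f(z)=\min_{r:\,c_r\ne y}d^f_r(x)-\min_{r:\,c_r=y}d^f_r(x),
\qquad
\ell_f(z)=L(M_f(z)),
$$

where $L(t)=\min\{1,\max\{0,1-t/\rho\}\}$ for a fixed $\rho>0$.

Let the examples $z^i=(x^i,y_i)$, $i=1,\dots,m$, be drawn independently from a distribution $P$ on $\{x:\|x\|\le B\}\times\{1,\dots,C\}$. Put

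$$
E_P(f)=P(f(x)\ne y),\qquad R(f)=\mathbb E\,\ell_f(z),\qquad \hat E^L_m(f)=\frac1m\sum_{i=1}^m\ell_f(z^i).
$$

A misclassified example has margin at most $0$ and hence loss $1$, so $E_P(f)\le R(f)$. The functions $d^f_r(x)$, $\ell_f(z)$, and $R(f)$ are bounded and continuous in their arguments. All maxima over $\mathcal F$ below are therefore attained and measurable.

### 2.2 Known generalization bounds

The main result of [6] concerns two classes. It states that, for a universal constant $K$ and with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy

$$
\begin{aligned}
E_P(f)\le \hat E^L_m(f)&+\frac{4K\,p(p-1)\,\bigl(2B(B+1)(B+2)+B^2\bigr)\ln m}{\rho\sqrt m}\\
&+\Bigl(1+\frac{8K\,p(p-1)\ln m}{\rho}\Bigr)\sqrt{\frac{\ln(4/\delta)}{2m}} .
\end{aligned}
\tag{1}
$$

The shortest routes to (1) that we know from the literature are the following two. Both use concentration to reduce the problem to an expected supremum. Both then symmetrize this supremum by means of a second, independent sample [2, 9].

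- The *scalar route* removes $L$ by the contraction theorem [10, 13] and then eliminates the labels. It takes the minima apart by induction over the prototypes, using $2\min\{a,b\}=a+b-|a-b|$ and a further contraction at each step. This is the textbook treatment of multi-class margins [14].
- The *vector route* removes $L$ and the minima together by the inequality of [11], which is applied there to $K$-means clustering. The proof of that inequality combines the lower Khintchine inequality with a symmetry argument for a supremum over pairs of functions.

Both routes end with the Cauchy–Schwarz inequality for linear functions.

We keep the standard first and last steps, including the linearization of squared distances found in [1, 3, 6]. From the proofs of the contraction theorems [10, 11, 13] we borrow the idea of changing one summand at a time and comparing two candidates for the maximum. The use of one sign per example and prototype is taken from [11]. Our contribution is the direct proof of inequality (3) below, which replaces the whole middle part of either route.

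## 3 Generalization ability

### 3.1 Exchange of one example

If each of several numbers moves by at most $\Delta$, so does their minimum. Since $L$ is $1/\rho$-Lipschitz, all $f,g\in\mathcal F$ satisfy

$$
\ell_f(z)-\ell_g(z)\le\frac2\rho\,\max_r\,\bigl|d^f_r(x)-d^g_r(x)\bigr| .
\tag{2}
$$

Let $z=(x,y)$ have distribution $P$, and let $\sigma_1,\dots,\sigma_p$ be uniform random signs, independent of each other and of $z$. Define the *deviation* and the *noise* of a classifier $g$ by

$$
D(g)=R(g)-\ell_g(z),\qquad N(g)=\frac4\rho\sum_{r=1}^p\sigma_r\,d^g_r(x).
$$

We claim that, for every fixed continuous function $A:\mathcal F\to\mathbb R$,

$$
\mathbb E\max_{\mathcal F}\,(A+D)\;\le\;\mathbb E\max_{\mathcal F}\,(A+N).
\tag{3}
$$

To prove this, let $f$ maximize $A+2R$. This choice does not depend on $z$, so $\mathbb E\,D(f)=0$.

Now fix $z$ and $g\in\mathcal F$. Let $s$ be an index which attains the maximum in (2), and put $\Delta=|d^f_s(x)-d^g_s(x)|$. The choice of $f$ gives $R(g)-R(f)\le\frac12(A(f)-A(g))$. Together with (2), this yields

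$$
A(g)+D(g)-D(f)\;\le\;\frac{A(f)+A(g)}2+\frac{2\Delta}\rho .
\tag{4}
$$

Let the coin $\sigma_s$ select a classifier $h\in\{f,g\}$. If $\sigma_s=1$, it selects the one with the larger value of $d_s(x)$, say $f$ in case of a tie. If $\sigma_s=-1$, it selects the other one. Since $h$ is independent of the remaining signs,

$$
\mathbb E_\sigma A(h)=\frac{A(f)+A(g)}2,\qquad
\mathbb E_\sigma\,\sigma_s d^h_s(x)=\frac\Delta2,\qquad
\mathbb E_\sigma\,\sigma_r d^h_r(x)=0\quad(r\ne s).
$$

The right-hand side of (4) thus equals $\mathbb E_\sigma(A(h)+N(h))$, which is at most $\mathbb E_\sigma\max_{\mathcal F}(A+N)$. This last quantity does not depend on $g$. Taking the maximum over $g$ and then the expectation over $z$ proves (3).

### 3.2 The error bound

Give each example $z^i$ its own independent signs $\sigma^i_1,\dots,\sigma^i_p$, and let $D_i$ and $N_i$ be its deviation and noise. We have to bound

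$$
U=\max_{f\in\mathcal F}\bigl(R(f)-\hat E^L_m(f)\bigr)=\frac1m\max_{\mathcal F}\sum_{i=1}^mD_i .
$$

For $k=1,\dots,m$ in turn, condition on the examples and signs with index $i\ne k$, and apply (3) with $A=\sum_{i<k}N_i+\sum_{i>k}D_i$. Each step replaces $D_k$ by $N_k$, so

$$
\mathbb E\,U\le\frac1m\,\mathbb E\max_{\mathcal F}\sum_{i=1}^mN_i .
\tag{5}
$$

Let $\Lambda^r$ be the diagonal matrix with diagonal $\lambda^r$. Expanding the squares gives $d^f_r(x)=\langle a^f_r,\Phi(x)\rangle$ with

$$
a^f_r=\Bigl(\lambda^r,\;-\frac{\sqrt2}B\Lambda^rw^r,\;\frac{(w^r)^t\Lambda^rw^r}{B^2}\Bigr),
\qquad
\Phi(x)=\bigl((x_j^2)_{j},\;\sqrt2B\,x,\;B^2\bigr).
$$

Block by block, $\|a^f_r\|^2\le1+2+1=4$ and $\|\Phi(x)\|^2\le B^4+2B^4+B^4=4B^4$. The vectors $S_r=\sum_i\sigma^i_r\,\Phi(x^i)$ satisfy $\mathbb E\|S_r\|^2\le4mB^4$, because the mixed terms have mean zero. Hence (5) and the Cauchy–Schwarz inequality give

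$$
\mathbb E\,U\le\frac4{\rho m}\,\mathbb E\max_{f}\sum_{r=1}^p\langle a^f_r,S_r\rangle
\le\frac8{\rho m}\sum_{r=1}^p\mathbb E\|S_r\|
\le\frac{16\,pB^2}{\rho\sqrt m}.
$$

McDiarmid's inequality [12] states the following. If a function of $m$ independent variables changes by at most $c$ whenever one variable is changed, then it exceeds its mean by more than $t>0$ with probability at most $\exp(-2t^2/(mc^2))$. The losses lie in $[0,1]$, so this applies to $U$ with $c=1/m$. We take $t=\sqrt{\ln(1/\delta)/(2m)}$ and recall that $E_P(f)\le R(f)\le\hat E^L_m(f)+U$. This completes the proof of the following result.

**Theorem.** *In the setting of Section 2.1, let $m\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$
E_P(f)\le\hat E^L_m(f)+\frac{16\,pB^2}{\rho\sqrt m}+\sqrt{\frac{\ln(1/\delta)}{2m}} .
\tag{6}
$$

### 3.3 Relation to the original bound

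For $m\ge2$, inequality (6) implies (1) term by term, with any $K\ge1/2$. Indeed, $2B^3+4B\ge4\sqrt2\,B^2$ gives

$$
2B(B+1)(B+2)+B^2=2B^3+7B^2+4B\ge12B^2 .
$$

Since $p\ge2$, the first numerator in (1) is at least $(24\ln2)\,pB^2>16\,pB^2$. The last term of (1) also exceeds the last term of (6).

The condition $m\ge2$ is implicit in (1), which can fail when $\ln m=0$. For an example, let $P$ be uniform on the ten standard basis vectors of $\mathbb R^{10}$, all of class 1. Take $m=1$, $B=1$, $\rho=0.1$, uniform relevance terms, a prototype of class 1 at $x^1$, and a prototype of class 2 at the origin. Then $\hat E^L_1(f)=0$ and $E_P(f)=0.9$ for every sample, whereas the right-hand side of (1) is below $0.87$ for $\delta=0.9$.

The proof also covers the following variants of the model.

*Kernels.* The kernelized classifiers mentioned in [6] first send the data into a Hilbert space by a fixed map. So replace $\mathbb R^n$ by the sequence space $\ell^2$, and impose the same constraints there. With the $\ell^1$ norm on relevance vectors, $\mathcal F$ is separable, and all functions of $f$ used in Sections 3.1 and 3.2 remain bounded and continuous. The maxima become suprema, which are measurable by separability. In the proof of (3), now for bounded continuous $A$, choose $f$ such that $A(f)+2R(f)$ is within $2\eta$ of the supremum. This adds $\eta$ to the right-hand side of (4), and we let $\eta\to0$. Thus (6) holds unchanged.

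*Adaptive labels.* For two classes, the labels of the $p$ prototypes may depend on the sample, provided both classes occur. Repeating prototypes does not change the margin, so we may assume exactly $p-1$ prototypes per class. Then (6) holds with $2(p-1)$ in place of $p$. Since $2(p-1)\le p(p-1)$, this still implies (1) for $m\ge2$ and $K\ge1/2$.

*Relevance matrices.* Let $d^f_r(x)=(x-w^r)^t\Lambda^r(x-w^r)$, where $\Lambda^r$ is symmetric and positive semidefinite with trace one, as in [15]. Replace the first blocks of $a^f_r$ and $\Phi(x)$ by $\Lambda^r$ and $xx^t$. Their Frobenius norms are at most $1$ and $B^2$, and $\Lambda^r$ has operator norm at most $1$. Hence (6) again holds unchanged.

## 4 Discussion

We have derived the generalization bound of [6] from one exchange inequality, the Cauchy–Schwarz inequality, and McDiarmid's inequality. Two choices make the exchange short. The reference classifier which maximizes $A+2R$ absorbs the unknown expected loss, so no second sample and no symmetrization are needed. The coin of a single prototype then produces exactly the right-hand side of (4). So there is no call for a contraction theorem, a Khintchine inequality, a Gaussian comparison, or a decomposition of the winner-takes-all rule.

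Compared with (1), the bound (6) has no factor $\ln m$, is linear in $p$, and allows any number of classes. It depends on $B$ and $\rho$ only through the scale-invariant ratio $B^2/\rho$. We claim no novelty for this rate, since the vector route of Section 2.2 gives it as well, up to a constant. Longer arguments based on chaining reduce the factor $p$ in bounds of this kind to $\sqrt p$, at the price of logarithmic factors [1, 5].
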